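# Sharp Regressor Exponents for Adaptive Barrier Control of Euler-Lagrange Systems with Coupled Gains or Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sankaranarayanan, Satpute, Roy and Nikolakopoulos enforce time-varying position constraints on unknown Euler-Lagrange systems by placing a barrier $\zeta$ in a sliding variable. They adapt the gains of five regressors, the largest being $\|\zeta\|^2\|\xi\|^3$, where $\xi$ is the error state. This article determines how far that design can be weakened. For any barrier order and any finite list of monomial regressors, an explicit condition on the exponents guarantees the constraints and uniform ultimate boundedness, given a scalar linear gain and a mild damping assumption. If the condition fails and the product of the input matrix and the barrier gain is not diagonal, some plant with constant inertia hits a constraint in finite time. In this coupled case, one adaptive regressor $\|\zeta\|^\alpha\|\xi\|^\beta$ can replace the three barrier-weighted ones if and only if $\alpha\ge1/2$ and $\alpha+\beta>2$. The barrier-free regressors $1,\|\xi\|,\|\xi\|^2$ suffice in the coupled case if and only if the barrier order exceeds $5/3$.

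**Keywords:** Adaptive control, state constraints, Euler-Lagrange system, critical exponent

## 1. Introduction

The uncertainty in an Euler-Lagrange (EL) system grows with its state, so it cannot be assumed bounded before stability is proved. A standard remedy is to dominate it by known functions of the state, called regressors, and to adapt their coefficients. Roy et al. (2020) do this with the regressors $1,\|\xi\|,\|\xi\|^2$, where $\xi$ collects the position and velocity errors.

Constraints are commonly handled by barriers (cf. Tee et al. (2009)). Sankaranarayanan et al. (2023) combine the two ideas by inserting a barrier $\zeta$, which grows like the inverse distance to the constraint, into the sliding variable. The derivative of the barrier then becomes part of the uncertainty. To dominate it, they use the regressors

$$1,\qquad \|\xi\|,\qquad \|\zeta\|\|\xi\|,\qquad \|\zeta\|^2\|\xi\|,\qquad \|\zeta\|^2\|\xi\|^3. \tag{1}$$

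Gupta et al. (2026) also derive a barrier-weighted regressor from an upper bound on the uncertainty.

Prescribed performance and funnel controllers enforce such constraints without a model as well, often through a second barrier at the velocity level (cf. Karayiannidis and Doulgeri (2012); Bechlioulis and Rovithakis (2014); Berger et al. (2021); Lanza et al. (2026)). The existence of a model-free solution is therefore known. However, these works give sufficient designs and do not say which terms of a list such as (1) are needed. Exact growth thresholds are known in discrete-time adaptive control (cf. Guo (1997); Liu (2026)), but they concern the growth of the plant and involve no constraints.

To the author's knowledge, no necessary and sufficient condition on the regressors of a barrier sliding-mode controller has been given. For monomial regressors and a scalar linear gain, this article contributes the following:

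- Under a mild damping assumption, an explicit condition (N) on the exponents guarantees the position constraints from every initial velocity (Theorem 1). The regressors need not dominate the uncertainty.
- If (N) fails and the barrier gain or the actuators couple the joints, the controller accelerates some constant-inertia plant into a constraint (Theorem 2).
- In the coupled case this gives exact thresholds. The barrier exponent $2$ in (1) can be lowered to $1/2$ and no further. The total degree $5$ can be lowered to any number above $2$, but not to $2$.

Section 2 states the problem, and Section 3 introduces the controllers and condition (N). Section 4 proves sufficiency, Section 5 gives the counterexample and the thresholds, and Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, $\|z\|_P=(z^TPz)^{1/2}$, $\mathbf I$ is the identity, and $u_i$ is the $i$th unit vector. The Lebesgue measure of a set $E$ is $|E|$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

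## 2. System Dynamics and Problem Formulation

The plant is

$$M(q)\ddot q+\mathbf C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=B\tau,\qquad q,\tau\in\mathbb R^n. \tag{2}$$

Here $M$ is symmetric and continuously differentiable, $\mathbf C,G,F$ are continuous, and $d$ is measurable. None of the plant data is available to the controller.

**Property 1.** $\underline m\mathbf I\le M(q)\le\overline m\mathbf I$ for some $\underline m,\overline m>0$.

**Property 2.** $\|\mathbf C\|\le\overline c\|\dot q\|$, $\|G\|\le\overline g$, $\|F\|\le\overline f\|\dot q\|$ and $\|d\|\le\overline d$ for some constants $\overline c,\overline g,\overline f,\overline d$.

**Property 3.** $\dot M-2\mathbf C$ is skew symmetric.

**Property 4.** $B$ is constant and $B+B^T$ is positive definite.

The case $B=\mathbf I$ is the plant class of Sankaranarayanan et al. (2023). Other values of $B$ model cross-coupling between actuators.

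Let $e=q-q_d$ be the tracking error. The constraints are

$$|e_i(t)|<b_i(t),\qquad i=1,\dots,n. \tag{3}$$

**Assumption 1.** The reference $q_d$ is $C^2$, with $\dot q_d$ and $\ddot q_d$ bounded. Each $b_i$ is $C^1$, with $b_i$ and $\dot b_i$ bounded and $b_i\ge\underline b>0$.

This includes bounds that decay exponentially to a positive limit.

**Control Problem:** Determine which controllers of Section 3 maintain (3) for all $t\ge0$, for every plant (2) and every initial state satisfying (3).

## 3. Proposed Control Family

Fix a barrier order $p>0$, a gain $\lambda>0$ and a symmetric positive definite matrix $\Phi$. Define

$$\zeta_i=\frac1{b_i^2-e_i^2},\quad \zeta=\operatorname{diag}\{\zeta_i\},\quad \psi_i=\zeta_i^{\,p}e_i,\quad s=\dot e+\Phi\psi,\quad \xi=(e,\dot e).$$

Take finitely many regressors $\chi_j=\|\zeta\|^{\alpha_j}\|\xi\|^{\beta_j}$ with real exponents $\alpha_j,\beta_j\ge0$. The control law is

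$$\tau=-k\,\frac{s}{\|s\|},\qquad k=\lambda\|s\|+\sum_j\hat K_j\chi_j. \tag{4}$$

Each regressor is either *fixed*, meaning that $\hat K_j$ is a positive constant, or *adaptive*, meaning that

$$\dot{\hat K}_j=\|s\|\chi_j-\eta_j\hat K_j,\qquad \eta_j>0,\quad \hat K_j(0)\ge0. \tag{5}$$

All gains stay nonnegative. The choice $p=1$ with the adaptive list (1) is the controller of Sankaranarayanan et al. (2023) with linear gain $\Lambda=\lambda\mathbf I$. That paper leaves $\xi$ undefined, and it is read here as in Roy et al. (2020).

At $s=0$, the vector $s/\|s\|$ may take any value in the closed unit ball. Solutions of the resulting differential inclusion exist locally. They can be continued until they leave every compact subset of the region (3) in time-state space (cf. Filippov (1988), §7).

**Assumption 2 (Damping).** Some adaptive regressor has $\beta_j>0$, or some fixed regressor has $\beta_j>1$.

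The adaptive regressor $\|\xi\|$ is enough for this.

Associate with the controller the finite set $\mathcal P\subset\mathbb R^2$ consisting of

- $(p-1,\,-2)$, for the term $\lambda\|s\|$;
- $(\alpha_j-1,\ \beta_j-2)$, for each fixed regressor;
- $(\alpha_j+\tfrac p2-1,\ \beta_j-\tfrac32)$, for each adaptive regressor.

The criterion is the Newton-polygon condition

$$\mu(\gamma):=\max_{(g,h)\in\mathcal P}(g+h\gamma)>0\qquad\text{for every }\gamma\in(0,p]. \tag{N}$$

**Remark 1 (Interpretation).** Suppose that the error approaches a constraint at distance $\delta$ with speed $\delta^{-\gamma}$. Changing the velocity appreciably in the remaining time takes a force of order $\delta^{-1-2\gamma}$. Condition (N) asks some term of (4) to exceed this at every speed up to $\delta^{-p}$. Only at that speed does $\dot e$ begin to affect the direction of $s$. Different terms may serve at different speeds.

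## 4. Closed-Loop Stability Analysis

**Theorem 1.** *Let Properties 1–4, Assumptions 1–2 and condition (N) hold. Then every maximal solution of (2), (4), (5) that starts in (3) exists and satisfies (3) for all $t\ge0$. There are $C_0,\omega>0$, independent of the initial state and the initial adaptive gains, such that*

$$\|\psi(t)\|+\|\dot e(t)\|\le C_0\max\Big\{1,\ \exp(-\omega t)\big(\|\psi(0)\|+\|\dot e(0)\|\big)\Big\}. \tag{6}$$

*The gains and the torque are bounded and uniformly ultimately bounded (UUB).*

*Proof:* The idea is to bound the distance that the error can travel near a constraint while $s$ is large. No constant below depends on the solution.

**Step 1: Pointwise estimates.** Put

$$v=\dot e,\qquad \nu=1+\|v\|,\qquad x=\|\zeta\|=\max_i\zeta_i,\qquad y=\|\psi\|_\Phi .$$

Always $x\ge c$ and $y\le Cx^p$. Property 3 gives $\dot M=\mathbf C+\mathbf C^T$, so

$$M\dot v=B\tau+O(\nu^2),\qquad \|\dot M\|\le C\nu,\qquad \|\tau\|\le k. \tag{7}$$

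By Property 4, there is $c_0\in(0,1)$ such that

$$z^TB\tau\le-c\,\|z\|\,k\qquad\text{whenever }\|z-s\|\le c_0\|s\|. \tag{8}$$

Differentiation gives

$$\Big|\frac{d}{dt}\frac1x\Big|\le C\nu,\qquad \dot\psi=Dv+O(x^{p+1}), \tag{9}$$

where $D$ is diagonal and $D_{ii}=\zeta_i^{p+1}\big(b_i^2+(2p-1)e_i^2\big)\asymp\zeta_i^{p+1}$.

For the rest of this step, let $x$ be large. The index attaining $x$ then has $|e_i|\ge\underline b/2$, so

$$y\asymp\|\Phi\psi\|\asymp e^T\psi\asymp x^p,\qquad \|\xi\|\asymp\nu. \tag{10}$$

Some index $i$ satisfies $\psi_i(\Phi\psi)_i\ge y^2/n$. Both factors are $O(x^p)$, so both have modulus at least $cx^p$. In particular $\zeta_i\ge cx$, and hence $(\Phi\psi)^TD\Phi\psi\ge cx^{3p+1}$. Moreover,

$$y\dot y=(\Phi\psi)^TDv+O(x^{2p+1}),\qquad v=s-\Phi\psi .$$

Since $\nu\le Cx^p$ when $\|s\|\le x^p$, there is $\sigma_0>0$ such that, for all large $x$,

$$\frac{d}{dt}\log y\le Cx\nu,\qquad\text{and}\qquad \frac{d}{dt}\log y\le-cx\nu\ \text{ if }\|s\|\le\sigma_0x^p. \tag{11}$$

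**Step 2: Windows.** Define the *length* of a set of times $E$ by $\ell(E)=\int_E\nu\,dt$, so that $|E|\le\ell(E)$. Given a time $t_*$, write

$$X=x(t_*),\qquad a=\Phi\psi(t_*),\qquad M_*=M(q(t_*)).$$

If $X\ge X_0$, a *window at $t_*$* is a compact interval $I\ni t_*$ with $\ell(I)\le\varepsilon/X$. On a window, define

$$W=\|v+a\|_{M_*},\qquad \mathcal R=\{t\in I:\ W(t)>\sigma X^p\}.$$

The constants are chosen in this order: $\sigma$ small, then $\varepsilon\in(0,1)$ small, then $X_0\ge4$ large. By (7) and (9), throughout $I$,

$$X/2\le x\le2X,\qquad \|\Phi\psi-a\|\le C\varepsilon X^p,\qquad \|M-M_*\|\le C/X .$$

Since $\|a\|\asymp X^p$, small $\sigma$ and $\varepsilon$ ensure that

$$W\le2\sigma X^p\ \Longrightarrow\ \|s\|\le\sigma_0x^p\ \text{ and }\ \tfrac12\|a\|\le\|v\|\le\tfrac32\|a\|. \tag{12}$$

On $\mathcal R$, both $s$ and $z=M^{-1}M_*(v+a)$ differ from $v+a$ by at most $C(\varepsilon/\sigma+1/X)\|v+a\|$. Thus (8) applies to $z$. As $W\dot W=z^TM\dot v$, it follows that

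$$\|s\|\ge cX^p,\qquad \dot W\le-ck+C\nu^2\qquad\text{a.e. on }\mathcal R. \tag{13}$$

**Step 3: An upper bound on the impulse.** Let $J=[t,t']$ lie in a window, and put $\nu_J=\max_J\nu$. There is a constant $C_1\ge1$ for which the following hold.

**(a)** If $\nu(t),\nu(t')\le V$, then $\nu_J\le C_1V$ and $\int_{J\cap\mathcal R}k\le C_1V$.

**(b)** If $\|v(t')\|<\|a\|/2$, then $t\in\mathcal R$.

To prove them, let $W^+=\max\{W,\sigma X^p\}$. Its derivative vanishes a.e. outside $\mathcal R$, and $\int_J\nu^2\le\nu_J/X$. Hence (13) gives

$$W^+(t')+c\int_{J\cap\mathcal R}k\le W^+(t)+C\nu_J/X. \tag{14}$$

In case (a), $|W^+(t)-W^+(t')|\le CV$, because $W^+$ is a Lipschitz function of $v$. Therefore

$$\int_{J\cap\mathcal R}k\le C(V+\nu_J/X). \tag{15}$$

Let $f(r)$ be the measure of $[0,r]\setminus[\frac12\|a\|,\frac32\|a\|]$. This function is 1-Lipschitz and satisfies $r/3\le f(r)\le r$. By (12), $f(\|v\|)$ takes a single value outside $\mathcal R$, so its derivative vanishes a.e. there. Using (7) and (15),

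$$\tfrac13(\nu_J-1)\le V+\int_{J\cap\mathcal R}\|\dot v\|\le C(V+\nu_J/X).$$

For large $X_0$ this yields $\nu_J\le CV$, and (15) completes (a).

For (b), suppose that $t\notin\mathcal R$. Then $\nu\le CX^p$ at both ends of $J$, so $\nu_J\le CX^p$ by (a). For large $X_0$, (14) gives

$$W(t')\le\sigma X^p+CX^{p-1}\le2\sigma X^p .$$

By (12), this contradicts $\|v(t')\|<\|a\|/2$.

**Step 4: The length of $\mathcal R$.** Let $E\subset\mathcal R$ be measurable, with $\nu\ge V\ge1$ on $E$. On this set $\|s\|\ge cX^p$ and $\chi_j\ge cX^{\alpha_j}V^{\beta_j}$. Since $|I|\le1$, the law (5) gives, for $t\in I$,

$$\hat K_j(t)\ge \exp(-\eta_j)\int_{E\cap[0,t]}\|s\|\chi_j\ \ge\ cX^{p+\alpha_j}V^{\beta_j}\,|E\cap[0,t]|.$$

Also $\int_E|E\cap[0,t]|\,dt=|E|^2/2$. Consequently

$$\int_Ek\ \ge\ \begin{cases}cX^p|E|,&\\[2pt] cX^{\alpha_j}V^{\beta_j}|E|&\text{for each fixed }j,\\[2pt] cX^{p+2\alpha_j}V^{2\beta_j}|E|^2&\text{for each adaptive }j.\end{cases} \tag{16}$$

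Now take $E_V=\{t\in\mathcal R:V\le\nu\le2V\}$. If it is nonempty, apply (a) to $[\inf E_V,\sup E_V]$ to get $\int_{E_V}k\le2C_1V$. Solve each inequality in (16) for $|E_V|$ and use $\ell(E_V)\le2V|E_V|$. The result is the main estimate

$$X\,\ell(E_V)\le\frac{C}{N(X,V)},\qquad N(X,V)=\max_{(g,h)\in\mathcal P}X^gV^h. \tag{17}$$

Note that $N(X,X^\gamma)=X^{\mu(\gamma)}$, and that (N) implies $\mu(0)\ge0$.

If $\mu(0)>0$, then $\mu(\gamma)\ge\kappa(1+\gamma)$ on $[0,p]$ for some $\kappa>0$. Hence $N(X,V)\ge c(XV)^\kappa$ for $1\le V\le CX^p$. Summing (17) over $V=1,2,4,\dots$ gives

$$X\,\ell(\mathcal R)=O(X^{-\kappa})\qquad\text{on windows where }\nu=O(X^p). \tag{18}$$

If $\mu(0)=0$, then (N) for small $\gamma$ forces $\mathcal P$ to contain a point $(0,\kappa)$ with $\kappa>0$. Hence $N(X,V)\ge V^\kappa$ for all $V\ge1$. Summing over $V=V_0,2V_0,\dots$ gives

$$X\,\ell(\mathcal R\cap\{\nu\ge V_0\})\le CV_0^{-\kappa}\qquad\text{for every window and every }V_0\ge1. \tag{19}$$

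**Step 5: Slow motion when $\mu(0)=0$.** Fix $V_0$ so large that the right side of (19) is below $\varepsilon/2$. The claim is that there are $X_1$ and $L$, depending on $V_0$, such that

$$x(t_2)\ge X_1,\quad \nu(t_2)\le V_0\quad\Longrightarrow\quad t_2\le\tfrac12,\quad x(0)\ge x(t_2)/L. \tag{20}$$

Put $V_1=2C_1V_0$. Let $t_3\ge0$ be the least time such that $\nu\le V_1$ on $[t_3,t_2]$. Working backwards from $t_2$, cut this interval into windows, each based at its right endpoint. Give each the full length $\varepsilon/X$, except possibly the last.

Suppose that at least $n_0$ full windows occur, and let $U$ be the union of the first $n_0$. On $U$ one has $x\ge2^{-n_0}X_1$. Take $X_1$ large in terms of $n_0$ and $V_1$. Then $|U|\le1/4$, and by (12) each of these windows coincides with its set $\mathcal R$.

Each full window lasts at least $\varepsilon/(XV_1)$. The point $(0,\kappa)$ comes from a fixed regressor with $\alpha_j=1$, or from an adaptive one with $p+2\alpha_j=2$. In both cases (16), with $V=1$, bounds the impulse of each window below by $c/V_1^2$. Thus

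$$\int_Uk\ge cn_0/V_1^2 .$$

For an upper bound, consider $H=e^T\Phi^{-1}B^{-1}Mv$. For large $X_1$, (10) gives

$$e^T\Phi^{-1}s=e^T\psi+O(V_1)\ge c\|s\|\qquad\text{on }U.$$

By (4) and (7), $|H|\le CV_1$ and $\dot H\le-ck+CV_1^2$ on $U$. Hence $\int_Uk\le CV_1^2$.

Together these bounds give $n_0\le CV_1^4$, with $C$ independent of $n_0$ and $X_1$. Fix $n_0$ above this value, and then fix $X_1$. At most $n_0$ windows now cover $[t_3,t_2]$, so

$$t_2-t_3\le\tfrac14,\qquad x(t_3)\ge2^{-n_0}x(t_2).$$

Next take $t_*=t_3$ and $X=x(t_3)$. If $\ell([0,t_3])<\varepsilon/(2X)$, then $[0,t_3]$ is a window, and (20) holds with $L=2^{n_0+1}$.

Otherwise $t_3>0$, so $\nu(t_3)=V_1$. Let $I_-$ end at $t_3$ and have length $\varepsilon/(2X)$. Let $I_+$ start at $t_3$ and stop when it reaches that length or reaches $t_2$, whichever comes first.

The union $I=I_-\cup I_+$ is a window at $t_3$. At its right endpoint $\|v\|\le V_1<\|a\|/2$, so (b) gives $I=\mathcal R$. By (19), each of $I_-$ and $I_+$ contains a time with $\nu\le V_0$; if $I_+$ stops at $t_2$, that time is $t_2$. Applying (a) between these two times gives $V_1\le C_1V_0$, a contradiction. This proves (20).

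**Step 6: Decay.** Choose $A\ge1$ so large that $\|v\|_M\ge Ay/4$ implies $\|v-s\|\le c_0\|s\|$. Define

$$Z=\max\{y,\ \|v\|_M/A\}\asymp\|\psi\|+\|v\|.$$

The claim is that there are $Z_0,L'\ge1$ and $\theta\in(0,1]$ such that, whenever $Z_1:=Z(t_1)\ge Z_0$, one of the following holds:

**(i)** $Z(t_0)\ge(1+\theta)Z_1$ for some $t_0\in[\max\{0,t_1-1\},t_1]$;

**(ii)** $t_1\le1$ and $Z(0)\ge Z_1/L'$.

Assume that $Z\le2Z_1$ on the interval in (i), since otherwise (i) holds.

*Case 1: $\|v(t_1)\|_M=AZ_1=:R$.* Put $\varrho=\|v\|_M$. By Property 3,

$$\varrho\dot\varrho=v^T\big(B\tau-\mathbf C\dot q_d-G-F-d-M\ddot q_d\big).$$

While $\varrho\ge R/2$ on the interval in (i), one has $Ay/4\le\varrho\le2R$. Then $\|s\|\ge cR$, and (8) gives

$$\dot\varrho\le-ck+C_2R$$

with a constant $C_2\ge1$. Put $\Delta=1/(4C_2)$. Integrating backwards shows that $\varrho\ge3R/4$ on $[\max\{0,t_1-\Delta\},t_1]$. If $t_1<\Delta$, then (ii) follows.

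If $t_1\ge\Delta$, use the regressor of Assumption 2. As in (16), $\int_{t_1-\Delta}^{t_1}k$ is at least $cR^{1+2\beta_j}$ if this regressor is adaptive, and at least $cR^{\beta_j}$ if it is fixed. Both bounds are superlinear in $R$. For large $Z_0$ they give $\varrho(t_1-\Delta)>2R$, a contradiction.

*Case 2: $y(t_1)=Z_1$.* Now $X=x(t_1)$ is large and $X^p\asymp Z_1$. If $\ell([0,t_1])<\varepsilon/X$, then $[0,t_1]$ is a window and (ii) holds.

Otherwise take the window $I=[t_0,t_1]$ at $t_1$ of length $\varepsilon/X$. On it, $\nu\le CX^p$. By (11) and (12),

$$\log y(t_1)-\log y(t_0)\le-c\varepsilon+CX\ell(\mathcal R).$$

Hence there are fixed $\varepsilon_1,\theta>0$ such that $X\ell(\mathcal R)\le\varepsilon_1$ implies (i). If $\mu(0)>0$, this inequality follows from (18) for large $Z_0$.

If $\mu(0)=0$, choose $V_0$ in Step 5 so that the right side of (19) is also at most $\varepsilon_1$. When $\nu\ge V_0$ throughout $I$, (i) follows. Otherwise, for large $Z_0$, (20) applies at some $t_2\in I$ and gives (ii). This proves the claim.

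Finally, start from any $t$ with $Z(t)\ge Z_0$ and apply (i) repeatedly until (ii) holds. The process stops, because $Z$ is bounded on $[0,t]$, and it takes at least $t-1$ steps. Therefore

$$Z(t)\le\max\{Z_0,\ L'(1+\theta)^{1-t}Z(0)\},$$

which is (6). A bound on $\psi$ bounds $\zeta$, so $s$ and all $\chi_j$ are bounded and UUB. By (5) and (4), so are the gains and the torque. The solution therefore continues for all time inside (3). ∎

**Remark 2 (Variants).** The direction of $\tau$ matters in the proof only where $\|s\|$ is large. Theorem 1 therefore also holds with the continuous term $s/\max\{\|s\|,\varpi\}$, $\varpi>0$, in place of $s/\|s\|$. If $\mu(0)>0$, Step 5 is not needed, and $\tau$ enters only through (8) and $\|\tau\|\le Ck$. For $B=\mathbf I$, the term $\lambda s$ may then be replaced by $\Lambda s$ with any positive definite $\Lambda$. This covers the original controller in full.

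**Remark 3 (Origin of the tools).** The quadratic growth of the impulse in (16) is the usual mechanism of high-gain adaptation (cf. Ilchmann (1993)). Boundedness with fixed gains is a form of nonlinear damping (cf. Krstić et al. (1995)). The function $H$ is a virial, and Step 6 is a Razumikhin-type argument. The new ingredient is the length estimate (17), which replaces domination of the uncertainty.

## 5. Counterexample and Analysis

### 5.1 Counterexample Scenario

Let $M_0$ be a constant symmetric positive definite matrix such that

$$(M_0^{-1}B\Phi)_{ii}<0\qquad\text{for some }i. \tag{21}$$

Such an $M_0$ exists whenever $B\Phi$ is not diagonal. Indeed, some column $B\Phi u_i$ is then linearly independent of $u_i$. Choose $z$ with $z^Tu_i=1$ and $z^TB\Phi u_i=-1$, and take $M_0^{-1}=zz^T+\epsilon\mathbf I$ with $\epsilon>0$ small.

A concrete instance is

$$B=\mathbf I,\qquad M_0=\begin{bmatrix}5&2\\2&1\end{bmatrix},\qquad \Phi=\begin{bmatrix}1&0.6\\0.6&1\end{bmatrix},\qquad (M_0^{-1}\Phi)_{11}=-0.2 .$$

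This $M_0$ is the inertia matrix of a two-link arm in its stretched configuration, with unit links and unit point masses at their ends.

Condition (21) means that the torque generated by the $i$th barrier accelerates the $i$th joint *towards* its constraint. The same sign reversal for an oblique contact force underlies the Painlevé paradox (cf. Génot and Brogliato (1999)).

For $m\ge1$, take $M=mM_0$, $\mathbf C=0$, $G=F=0$ and $d=-mM_0\ddot q_d$. Properties 1–3 hold, and $d=0$ for a constant reference. The error dynamics are

$$mM_0\ddot e=B\tau. \tag{22}$$

**Theorem 2.** *Let Property 4, Assumption 1 and (21) hold, and suppose that (N) fails. Fix the initial gains and any $w_0>0$ with $\dot b_i\le w_0/4$ for all $t$. For all sufficiently large $m$, every maximal solution of (22), (4), (5) with $e(0)=0$ and $\dot e(0)=w_0u_i$ satisfies $b_i(t)-e_i(t)\to0$ in finite time.*

For nonincreasing bounds, the initial speed $w_0$ may be arbitrarily small.

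*Proof:* Take $i=1$, put $\delta=b_1-e_1$, and keep the notation $v,\nu,x$. Choose $\gamma\in(0,p]$ with $\mu(\gamma)\le0$. No constant below depends on $m$.

**Step 1: The attracting region.** Let $\Omega$ be the region

$$0<\delta<\underline b/2,\qquad |e_l|<\underline b/2\ \ (l\ge2),\qquad \delta^p\nu<\varepsilon_2 .$$

In $\Omega$ one has $x\asymp1/\delta$, $\psi_1\asymp\delta^{-p}$ and $s=\psi_1\big(\Phi u_1+O(\varepsilon_2)\big)$. For small $\varepsilon_2$, (21) and (22) give

$$\|s\|\asymp\delta^{-p},\qquad m\dot v_1\ge ck,\qquad m\|\dot v\|\le Ck. \tag{23}$$

**Step 2: Entering the region.** Let $\delta_*>0$ be small. Along the free motion $e=w_0tu_1$, the distance $\delta$ decreases at rate at least $3w_0/4$. Near the part of this motion with $\delta\ge\delta_*/2$, the quantities $s$, $\chi_j$ and $\hat K_j$ are bounded independently of $m$. Hence $\dot v=O(1/m)$ there.

For large $m$, every solution therefore reaches $\delta=\delta_*$ at some time $t_*$, with

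$$\|v-w_0u_1\|\le w_0/4,\qquad |e_l|\le\delta_*\ \ (l\ge2),$$

and with gains bounded independently of $m$.

**Step 3: Remaining in the region.** Define $\Gamma=2w_0(\delta_*/\delta)^\gamma$. Let $[t_*,T)$ be the maximal interval on which the solution exists, lies in $\Omega$, and satisfies $v_1<\Gamma$.

On this interval, (23) shows that $v_1$ increases and that $\|\dot v\|\le C\dot v_1$. Hence

$$v_1\ge\tfrac34w_0,\qquad \nu\le Cv_1,\qquad -\dot\delta=v_1-\dot b_1\ge\tfrac23v_1. \tag{24}$$

In particular $T<\infty$ and $\int_{t_*}^T\|v\|\le C\delta_*$. Since $\gamma\le p$,

$$|e_l|\le C\delta_*\ \ (l\ge2),\qquad \delta^p\nu\le C\delta^p\Gamma\le C\delta_*^p ,$$

with $C$ independent of $\delta_*$. Fix $\delta_*$ so small that these bounds are below $\underline b/4$ and $\varepsilon_2/2$, respectively. From now on, constants may depend on $\delta_*$.

**Step 4: The speed bound.** For an adaptive gain, (5) and (23) give

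$$\hat K_j\dot{\hat K}_j\le\|s\|\hat K_j\chi_j\le C\delta^{-p}k\le Cm\,\delta^{-p}\dot v_1 .$$

As $\delta$ decreases and $v_1$ increases, integration yields

$$\hat K_j^2\le C+Cm\,\delta^{-p}v_1\le Cm\,\delta^{-p-\gamma}.$$

Also $\chi_j\le C\delta^{-\alpha_j-\gamma\beta_j}$ for every $j$.

The inequality $\mu(\gamma)\le0$ says exactly that each of the numbers

$$p,\qquad \alpha_j+\gamma\beta_j\ \ (j\text{ fixed}),\qquad \alpha_j+\gamma\beta_j+\tfrac{p+\gamma}2\ \ (j\text{ adaptive})$$

is at most $1+2\gamma$. Hence $k\le C\sqrt m\,\delta^{-1-2\gamma}$. By (23) and (24),

$$\frac{d}{dt}v_1^2\le Cm^{-1/2}\,\delta^{-1-2\gamma}(-\dot\delta).$$

Since $\gamma>0$, integration gives, for large $m$,

$$v_1^2\le\tfrac{25}{16}w_0^2+Cm^{-1/2}\delta^{-2\gamma}\le\tfrac12\Gamma^2 .$$

Suppose that $\delta$ had a positive limit at $T$. Then all signals would be bounded, and all inequalities defining the interval would remain strict at $T$. This contradicts maximality, so $\delta\to0$ as $t\to T$. ∎

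### 5.2 Results

Theorems 1 and 2 answer the control problem in the coupled case.

**Corollary 1.** *Let Assumptions 1–2 hold, and fix $B$ satisfying Property 4 with $B\Phi$ not diagonal. The controller (4)–(5) maintains (3) for all time, for every plant with Properties 1–3 and every initial state in (3), if and only if (N) holds.*

For $n\ge2$, this has two consequences.

- With $B=\mathbf I$, a guarantee for every positive definite $\Phi$, as in Sankaranarayanan et al. (2023), requires (N).
- With a diagonal $\Phi$, a guarantee for all $B$ in any neighbourhood of $\mathbf I$ also requires (N).

**Table 1.** Exact requirements in the setting of Corollary 1. Regressors are adaptive unless marked as fixed.

| Barrier order | Regressors | Constraints guaranteed |
|---|---|---|
| $p=1$ | $1,\ \lVert\xi\rVert,\ \lVert\zeta\rVert^\alpha\lVert\xi\rVert^\beta$ | iff $\alpha\ge\frac12$ and $\alpha+\beta>2$ |
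| $p=1$ | $1,\ \lVert\xi\rVert$, and fixed $\lVert\zeta\rVert^\alpha\lVert\xi\rVert^\beta$ | iff $\alpha\ge1$ and $\alpha+\beta>3$ |
| $p=1$ | the first three regressors of (1) | no |
| $p=1$ | $\lVert\zeta\rVert^2\lVert\xi\rVert$ alone | yes |
| $p=1$ | fixed $\lVert\zeta\rVert^2\lVert\xi\rVert^3$ alone, with any positive gain | yes |
| any $p>0$ | $1,\ \lVert\xi\rVert,\ \lVert\xi\rVert^2$ | iff $p>\frac53$ |

To verify the table, first let $p=1$. The term $\lambda\|s\|$ and the adaptive regressors $1$ and $\|\xi\|$ contribute only negative values to $\mu$ on $(0,1]$. The remaining regressor contributes

$$\alpha-\tfrac12+\gamma(\beta-\tfrac32)\ \text{ if adaptive},\qquad \alpha-1+\gamma(\beta-2)\ \text{ if fixed}.$$

An affine function is positive on $(0,1]$ exactly when it is nonnegative at $0$ and positive at $1$. This gives the first five rows.

In the last row,

$$\mu(\gamma)=\max\Big\{p-1-2\gamma,\ \tfrac12(p-2+\gamma)\Big\}.$$

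Thus (N) fails exactly when some $\gamma\in(0,p]$ satisfies $(p-1)/2\le\gamma\le2-p$. This is impossible for $p>5/3$. For $p\le5/3$, the value $\gamma=\min\{p,2-p\}$ satisfies it.

**Remark 4 (Domination is unnecessary).** The uncertainty in $M\dot s$ contains $M\Phi D\dot e$, which can be of order $\|\zeta\|^{p+1}\|\dot e\|$. For $p=1$, the admissible regressor $\|\zeta\|^{1/2}\|\xi\|^{8/5}$ does not dominate this term, even on the surface $s=0$. In the last row, the regressors contain no barrier at all. There, for $5/3<p<2$, no single term satisfies (N): the linear term covers the low speeds and the adaptive quadratic term covers the high ones.

**Remark 5 (Scope).** The lower bound concerns the family (4)–(5), and its coupling hypothesis cannot simply be removed. Take $B=\mathbf I$, a diagonal $\Phi$, $p=1$, constant $b_i$ and $q_d$, and no regressors. Then (N) fails, but the energy

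$$\mathcal E=\tfrac12\|\dot e\|_M^2-\tfrac\lambda2\sum_i\Phi_{ii}\log(1-e_i^2/b_i^2)$$

satisfies $\dot{\mathcal E}\le C(1+\mathcal E)$, so no constraint is reached in finite time. When $B\Phi$ is exactly diagonal, as in the simulation of Sankaranarayanan et al. (2023), Theorem 1 still applies, but the weakest admissible regressors are not determined here.

## 6. Conclusions

For barrier sliding-mode controllers with monomial regressors, a scalar linear gain and mild damping, condition (N) guarantees time-varying position constraints for unknown EL systems. The condition is also necessary whenever $B\Phi$ is not diagonal. In that case, with the original barrier, the critical total degree of the barrier-weighted regressor is $2$ with adaptation and $3$ without it. With the barrier-free regressors $1,\|\xi\|,\|\xi\|^2$, the critical barrier order is $5/3$. At each of these critical values, some plant with constant inertia reaches a constraint in finite time.
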